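\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HK}{\mathcal{H}_{\mathcal{K}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Generalization Error of the Sparse Reject Option Classifier\\ Using a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the generalization bound of Shah and Manwani for the sparse double ramp SVM. The key step projects an arbitrary function of the kernel space onto a polytope generated by the training examples. The projection has a small coefficient sum and nearly preserves every training margin. This replaces the mixed integer program and the KKT analysis of the original proof. We obtain the same rate $N^{-\beta/(4\beta+2)}$, with a smaller constant, for every global minimizer. The original statement and its proof use different regularization parameters, and our main theorem uses that of the proof. We also show that the statement with the printed parameter is true for $\beta=1$ and can fail for each $\beta<1$.
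\end{abstract}

\section{Introduction}

When a wrong prediction is expensive, it can be better to make no prediction and pay a small fixed price. A classifier that is allowed to do this is said to have a reject option. A screening system that passes its doubtful cases to a human expert is a typical example.

Let $(\xx,y)$ be a random example in $\X\times\{+1,-1\}$, where $\X\subseteq\R^n$, and let $\eta(\xx)=P(y=1\mid\xx)$. A function $f:\X\to\R$ and a bandwidth $\rho\ge0$ define the classifier that rejects $\xx$ when $|f(\xx)|\le\rho$ and otherwise predicts the sign of $f(\xx)$. An error costs $1$ and a rejection costs $d\in(0,1/2)$. In terms of the margin $t=yf(\xx)$, the loss is
\begin{equation}\label{eq:Ld}
L_d(t,\rho)=d\,\I_{\{t-\rho\le0\}}+(1-d)\,\I_{\{t+\rho<0\}},
\end{equation}
and the risk is $\sR_d(f,\rho)=\E L_d(yf(\xx),\rho)$. Given $\xx$, the decisions $-1$, reject and $+1$ have expected costs $\eta$, $d$ and $1-\eta$. The least possible risk is therefore
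\[
\sR_d^*=\E\,\xi(\eta),\qquad \xi(\eta)=\min\{\eta,\,d,\,1-\eta\}.
\]
It is attained by the generalized Bayes classifier $f_d^*=\I_{\{\eta>1-d\}}-\I_{\{\eta<d\}}$, where the value $0$ means rejection \citep{chow}.

Learning algorithms replace $L_d$ by a continuous surrogate. \citet{bw} study a convex one, and \citet{manwani} introduce the bounded, non-convex double ramp loss. \citet{sm} combine the latter with an $l_1$ penalty on the kernel coefficients and call the result the sparse double ramp SVM (SDR-SVM). Their main result, Theorem~6 of their paper, bounds its excess risk on $N$ examples by $O(N^{-\beta/(4\beta+2)})$, where $\beta$ measures the approximation power of the kernel space.

The difficulty is that the hypothesis concerns the whole kernel space, while SDR-SVM searches only a cone that depends on the sample. For the hinge loss, \citet{wz} bridge this gap by using the $l_2$ regularized SVM as a stepping stone. \citet{huang} carry that method over to the ramp loss. \citet{sm} follow the same route. They write the non-convex $l_2$ problem as a mixed integer program, pass through two quadratic programs, and bound the coefficient sum from the KKT conditions. They also need thirteen cases to compare the two excess risks, and a lemma that selects a minimizer with a controlled offset. We know of no other proof of their theorem.

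Our proof draws on two other lines of work. \citet{cotter} sparsify a trained SVM by running subgradient steps until a new predictor imitates its training margins. We use their idea of imitating margins, but obtain the new predictor from one projection. The nearest point geometry behind this is familiar from SVM duality \citep{bb,jaggi}. \citet{charoen} treat rejection as a pair of cost-sensitive binary problems, and we use that splitting for the excess risk bound.

\subsection{Our Contributions}
\begin{itemize}
\item We compare SDR-SVM directly with any function of the kernel space, using a two-line projection inequality (Lemma~\ref{lem:proj}). No $l_2$ regularized minimizer, integer variable or Lagrange multiplier appears.
\item We derive Fisher consistency and the excess risk bound together from one pointwise inequality (Theorem~\ref{thm:excess}).
\item We prove the generalization bound for every global minimizer, with no bound on its offset or bandwidth (Theorem~\ref{thm:main}). The only probabilistic results we quote are Hoeffding's inequality and the textbook Rademacher bound.
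\item We settle the version of the theorem with the printed regularization parameter (Propositions~\ref{prop:refined} and~\ref{prop:counter}). The main proof does not depend on this part.
\end{itemize}

Section~\ref{sec:approach} defines the estimator and describes our approach. Section~\ref{sec:analysis} contains the entire proof of the main theorem. Section~\ref{sec:lambda} discusses the regularization parameter, and Section~\ref{sec:conclusions} concludes.

\section{Proposed Approach}\label{sec:approach}

We work with a single ramp rather than with the linear pieces of the double ramp. For $\mu\in(0,1]$ and $[a]_+=\max\{a,0\}$, let
\[
r(u)=\tfrac1\mu\big([\mu-u]_+-[-\mu^2-u]_+\big)=\min\big\{1+\mu,\ [1-u/\mu]_+\big\}.
\]
The double ramp loss is obtained by putting $r$ in place of both indicators in \eqref{eq:Ld}:
\begin{equation}\label{eq:Ldr}
L_{dr}(t,\rho)=d\,r(t-\rho)+(1-d)\,r(t+\rho).
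\end{equation}
Let $\sR_{dr}(f,\rho)=\E L_{dr}(yf(\xx),\rho)$, and let $\sR_{dr}^*$ be its infimum over measurable $f$ and $\rho\ge0$. \citet{sm} denote the two minimal risks by $\sR_d(f_d^*,\rho_d^*)$ and $\sR_{dr}(f_d^*,\rho_d^*)$.

Their generalization bound is for $\mu=1$, in which case they constrain the bandwidth by $\rho\ge1$. We take $\mu=1$ everywhere except in Theorem~\ref{thm:excess}. Then $r$ and $L_{dr}(\cdot,\rho)$ are non-increasing, $1$-Lipschitz and take values in $[0,2]$.

\subsection{Sparse Double Ramp SVM (SDR-SVM)}

Let $\K$ be a Mercer kernel with $\tau=\sup_{\xx}\sqrt{\K(\xx,\xx)}<\infty$. Let $\HK$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and write $\K_{\xx}=\K(\xx,\cdot)$. Thus $h(\xx)=\langle h,\K_{\xx}\rangle$ and $\|\K_{\xx}\|\le\tau$. The training set consists of $N$ independent copies $(\xx_i,y_i)$ of $(\xx,y)$. We write $\hat\E$ for the average over it and $\hat\sR_{dr}$ for the empirical risk.

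For $\lambda_1>0$, SDR-SVM minimizes
\begin{equation}\label{eq:sdr}
\hat\sR_{dr}(g+b,\rho)+\lambda_1\Omega(g),\qquad\text{where}\quad g=\sum_{i=1}^N\alpha_iy_i\K_{\xx_i},\quad\Omega(g)=\sum_{i=1}^N\alpha_i,
\end{equation}
over $\alpha_i\ge0$, $b\in\R$ and $\rho\ge1$. Such a function $g$ is always understood to come with its coefficients. Let $(\hat h,\hat b,\hat\rho)$ be any global minimizer, and put $\hat f=\hat h+\hat b$. The objective equals $2d$ at $(g,b,\rho)=(0,0,1)$. As in \citet{sm}, this gives
\begin{equation}\label{eq:norm}
\|\hat h\|\le\tau\,\Omega(\hat h)\le 2d\tau/\lambda_1 .
\end{equation}

To compare $\hat h$ with a given $h\in\HK$, we need a feasible $g$ whose loss is not much larger than that of $h$. Such a $g$ need not be close to $h$. The loss is non-increasing, so it is enough that no training margin of $g$ falls far below the corresponding margin of $h$. We will see that a projection gives exactly this one-sided guarantee.

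\section{Analysis}\label{sec:analysis}

\subsection{Excess Risk Bound}

We first pass from $L_d$ to $L_{dr}$. The next statement covers Theorems~1 and~3 of \citet{sm}.

\begin{theorem}\label{thm:excess}
Let $\mu\in(0,1]$. Then $\sR_{dr}^*=(1+\mu)\sR_d^*$. This value is attained by $(f,\rho)=(2f_d^*,1)$, which makes the generalized Bayes decisions. Moreover, for every measurable $f$ and every $\rho\ge0$,
\[
\sR_d(f,\rho)-\sR_d^*\le\sR_{dr}(f,\rho)-\sR_{dr}^* .
\]
\end{theorem}

\begin{proof}
We have $r(u)+r(-u)\ge1+\mu$: either one term equals $1+\mu$, or the sum is at least $(1-u/\mu)+(1+u/\mu)=2$. So the two brackets below are nonnegative and add up to at least $\mu$. Hence, for $p,q\ge0$,
\begin{equation}\label{eq:pair}
p\,\big(r(u)-\I_{\{u\le0\}}\big)+q\,\big(r(-u)-\I_{\{u>0\}}\big)\ge\mu\min\{p,q\}.
\end{equation}
By \eqref{eq:Ld} and \eqref{eq:Ldr}, $\E[L_{dr}-L_d\mid\xx]$ is the sum of the left side of \eqref{eq:pair} over the two triples
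\begin{equation}\label{eq:triples}
\begin{aligned}
(u_1,p_1,q_1)&=\big(f(\xx)-\rho,\ \ d\eta,\ \ (1-d)(1-\eta)\big),\\
(u_2,p_2,q_2)&=\big(-f(\xx)-\rho,\ \ d(1-\eta),\ \ (1-d)\eta\big).
\end{aligned}
\end{equation}
A sum of two minima is the least of the four possible sums, so
\begin{equation}\label{eq:minsum}
\min\{p_1,q_1\}+\min\{p_2,q_2\}=\min\{d,\ \eta,\ 1-\eta,\ 1-d\}=\xi(\eta).
\end{equation}
Taking expectations, we get
\[
\sR_{dr}(f,\rho)\ \ge\ \sR_d(f,\rho)+\mu\sR_d^*\ \ge\ (1+\mu)\sR_d^* .
\]
Equality holds throughout at $(2f_d^*,1)$, because $L_{dr}(t,1)=(1+\mu)L_d(t,1)$ for $t\in\{-2,0,2\}$. This identifies $\sR_{dr}^*$. Subtracting it from the first inequality gives the last claim.
\end{proof}

\subsection{Error Decomposition for SDR-SVM}

The following lemma takes the place of the stepping stone argument.

\begin{lemma}\label{lem:proj}
Let $h\in\HK$ and $M>0$. Let $g$ be the point nearest to $h$ in the polytope
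\[
C=\operatorname{conv}\{0,\ My_1\K_{\xx_1},\ \dots,\ My_N\K_{\xx_N}\}.
\]
Then $g$ is feasible in \eqref{eq:sdr}, $\Omega(g)\le M$, and
\[
y_ig(\xx_i)\ge y_ih(\xx_i)-\frac{\|h\|^2}{4M}\qquad(i=1,\dots,N).
\]
\end{lemma}

\begin{proof}
The first two claims hold for every point of $C$. Since $C$ is compact and convex, $g$ exists and satisfies $\langle h-g,v-g\rangle\le0$ for all $v\in C$. Taking $v=My_i\K_{\xx_i}$, we get
\[
My_i\big(h(\xx_i)-g(\xx_i)\big)\le\langle h-g,g\rangle=\tfrac14\|h\|^2-\|g-\tfrac12h\|^2\le\tfrac14\|h\|^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:compare}
For every training set and all $h\in\HK$, $b\in\R$, $\rho\ge1$ and $\lambda_2>0$,
\[
\hat\sR_{dr}(\hat f,\hat\rho)\le\hat\sR_{dr}(h+b,\rho)+\frac{\lambda_2}{2}\|h\|^2+\frac{\lambda_1}{2\lambda_2}.
\]
\end{proposition}

\begin{proof}
Take $g$ from Lemma~\ref{lem:proj} with $M=1/(2\lambda_2)$. By optimality in \eqref{eq:sdr}, the left side is at most $\hat\sR_{dr}(g+b,\rho)+\lambda_1M$. Replacing $h$ by $g$ lowers each training margin by at most $\lambda_2\|h\|^2/2$. The loss is non-increasing and $1$-Lipschitz, so it rises by at most that amount.
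\end{proof}

\subsection{Sample Error}

We use the Rademacher bound of \citet{bm}, combined with the contraction inequality, in the following form \citep[Theorem~3.3 and Lemma~5.7]{mohri}. Let $\mathcal U$ be a bounded class of measurable functions of $(\xx,y)$, separable in the supremum norm. Let $\phi:\R\to[0,2]$ be $1$-Lipschitz, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Then, with probability at least $1-\delta'$,
\begin{equation}\label{eq:rad}
\sup_{u\in\mathcal U}\,(\E-\hat\E)\,\phi(u)\le2\,\E\sup_{u\in\mathcal U}\frac1N\sum_{i=1}^N\sigma_iu(\xx_i,y_i)+\sqrt{\frac{2\log(1/\delta')}{N}} .
\end{equation}
Separability will hold because a continuous kernel on $\X\subseteq\R^n$ has a separable $\HK$.

\begin{lemma}\label{lem:sample}
Let $B\ge0$ and $0<\delta\le1$. With probability at least $1-\delta/2$,
\[
\big|(\E-\hat\E)\,r\big(yh(\xx)+c_y\big)\big|\le\Delta(B):=\frac{5\tau B+3+\sqrt{2\log(4/\delta)}}{\sqrt N}
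\]
for all $\|h\|\le B$ and all $c_{+1},c_{-1}\in\R$. On this event, $|\sR_{dr}(h+b,\rho)-\hat\sR_{dr}(h+b,\rho)|\le\Delta(B)$ for all $\|h\|\le B$ and all $b$ and $\rho$.
\end{lemma}

\begin{proof}
We have $|h(\xx)|\le\tau B$, and $r$ is constant on $(-\infty,-1]$ and on $[1,\infty)$. So clipping $c_y$ to $[-1-\tau B,\,1+\tau B]$ does not change $r(yh(\xx)+c_y)$. Let $\mathcal U$ consist of the functions $yh(\xx)+c_y$ with $\|h\|\le B$ and $|c_y|\le1+\tau B$. The expected supremum in \eqref{eq:rad} equals
\[
\frac BN\,\E\Big\|\sum_i\sigma_iy_i\K_{\xx_i}\Big\|+\frac{1+\tau B}{N}\sum_{s=\pm1}\E\Big|\sum_{i:\,y_i=s}\sigma_i\Big|\ \le\ \frac{\tau B+\sqrt2\,(1+\tau B)}{\sqrt N},
\]
where we used the Cauchy--Schwarz inequality and $\E\sigma_i\sigma_j=0$ for $i\ne j$. Twice this is at most $(5\tau B+3)/\sqrt N$. Now apply \eqref{eq:rad} to $\phi=r$ and to $\phi=2-r$, each with $\delta'=\delta/4$. The last claim follows because \eqref{eq:Ldr} is a convex combination of two such ramps, with $c_y=yb-\rho$ and $c_y=yb+\rho$.
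\end{proof}

\subsection{Generalization Error of SDR-SVM}

The approximation error of the kernel space is
\[
\A(\lambda)=\inf_{h\in\HK,\ b\in\R,\ \rho\ge1}\Big\{\sR_{dr}(h+b,\rho)-\sR_{dr}^*+\frac\lambda2\|h\|^2\Big\}.
\]

\begin{assumption}\label{ass}
The constants $\beta\in(0,1]$ and $c_\beta>0$ satisfy $\A(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.
\end{assumption}

We can now prove Theorem~6 of \citet{sm}, with the value of $\lambda_1$ that their proof uses (see Section~\ref{sec:lambda}).

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\lambda_1=N^{-\frac{\beta+1}{4\beta+2}}$ and $0<\delta\le1$. With probability at least $1-\delta$, every global minimizer of \eqref{eq:sdr} satisfies
\[
\sR_d(\hat f,\hat\rho)-\sR_d^*\le\tilde c\,\Big(\log\frac4\delta\Big)^{1/2}N^{-\frac{\beta}{4\beta+2}},\qquad\tilde c=c_\beta+10d\tau^2+8 .
\]
\end{theorem}

\begin{proof}
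Let $\lambda_2=N^{-1/(4\beta+2)}$. Fix a non-random triple $(h,b,\rho)$ that comes within $N^{-1/2}$ of the infimum $\A(\lambda_2)$. The loss lies in $[0,2]$, so by the inequality of \citet{hoeffding}, with probability at least $1-\delta/2$,
\[
\hat\sR_{dr}(h+b,\rho)\le\sR_{dr}(h+b,\rho)+\sqrt{2\log(2/\delta)/N}.
\]
With probability at least $1-\delta$, this holds together with the event of Lemma~\ref{lem:sample} for $B=2d\tau/\lambda_1$. By \eqref{eq:norm}, that lemma applies to $\hat h$. Using Theorem~\ref{thm:excess} and Lemma~\ref{lem:sample}, then Proposition~\ref{prop:compare}, and then the last display and the choice of $(h,b,\rho)$, we get
\begin{align*}
\sR_d(\hat f,\hat\rho)-\sR_d^*
&\le\hat\sR_{dr}(\hat f,\hat\rho)-\sR_{dr}^*+\Delta(B)\\
&\le\hat\sR_{dr}(h+b,\rho)-\sR_{dr}^*+\frac{\lambda_2}2\|h\|^2+\frac{\lambda_1}{2\lambda_2}+\Delta(B)\\
&\le c_\beta\lambda_2^\beta+\frac{\lambda_1}{2\lambda_2}+\frac{10d\tau^2}{\lambda_1\sqrt N}+\frac{4+3\sqrt{\log(4/\delta)}}{\sqrt N}.
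\end{align*}
Each of $\lambda_2^\beta$, $\lambda_1/\lambda_2$ and $1/(\lambda_1\sqrt N)$ equals $N^{-\beta/(4\beta+2)}$, which is at least $N^{-1/2}$. Since $\log(4/\delta)\ge1$, the theorem follows.
\end{proof}

The constant obtained by \citet{sm} is $2c_\beta+16d\tau^2+17$.

\section{Choice of the Regularization Parameter}\label{sec:lambda}

The statement of Theorem~6 in \citet{sm} prints $\lambda_1=N^{-\beta/(4\beta+2)}$. In their proof, that quantity is the ratio $\lambda_1/\lambda_2$. The proof introduces $\lambda_1$ with the exponent $-(\beta+1)/(4\beta+1)$, but it computes with $\lambda_1\sqrt N=N^{\beta/(4\beta+2)}$. This identity gives the value used in Theorem~\ref{thm:main}.

For completeness, we also decide the statement as printed. The positive half comes from a second use of Lemma~\ref{lem:proj}.

\begin{proposition}\label{prop:refined}
Let $\lambda_1>0$ and $0<\delta\le1$. With probability at least $1-\delta$, every global minimizer of \eqref{eq:sdr} satisfies
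\[
\sR_d(\hat f,\hat\rho)-\sR_d^*\le2\A(\lambda_1)+\frac{60d\tau^2}{\lambda_1\sqrt N}+31\sqrt{\frac{\log(4/\delta)}{N}} .
\]
\end{proposition}

\begin{proposition}\label{prop:counter}
For each $\beta\in(0,1)$ there are a kernel and a distribution satisfying Assumption~\ref{ass}, and a constant $c>0$, with the following property. For all large $N$ and each $\lambda_1\in(0,1]$, with probability at least $2/3$, every global minimizer of \eqref{eq:sdr} satisfies
\[
\sR_d(\hat f,\hat\rho)-\sR_d^*\ge c\,\lambda_1^{2\beta/(1+\beta)} .
\]
\end{proposition}

The proofs are in Appendices~\ref{app:refined} and~\ref{app:counter}. They have three consequences.
\begin{enumerate}
\item \textbf{The printed statement holds if Assumption~\ref{ass} holds with exponent $1$.} This includes the reading in which the assumption is made for all $\beta$ at once. For any $\beta\in(0,1]$, the printed $\lambda_1$ lies in $[N^{-1/6},1]$, so $N^{-1/2}\le1/(\lambda_1\sqrt N)\le\lambda_1$. Proposition~\ref{prop:refined} then gives the claimed bound with $\tilde c=2c_1+60d\tau^2+31$.
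\item \textbf{It can fail if the assumption is made only for a given $\beta<1$.} With $\delta=1/2$, it asserts an excess risk of $O(\lambda_1)$ with probability at least $1/2$. Since $2\beta/(1+\beta)<1$ and $\lambda_1\to0$, this contradicts Proposition~\ref{prop:counter}. So the printed parameter has to be corrected.
\item \textbf{Another parameter gives a faster rate.} Under Assumption~\ref{ass}, taking $\lambda_1=N^{-1/(2\beta+2)}$ in Proposition~\ref{prop:refined} gives the rate $N^{-\beta/(2\beta+2)}$.
\end{enumerate}

\section{Conclusions}\label{sec:conclusions}

We proved the generalization bound for SDR-SVM from a pointwise inequality for the ramp, one projection and a standard deviation bound. The projection does not involve the loss, so Proposition~\ref{prop:compare} holds for any non-increasing $1$-Lipschitz margin loss, convex or not. We also determined for which $\beta$ the printed regularization parameter is valid. Like the original theorem, our results concern global minimizers of \eqref{eq:sdr}. They make no claim about the local minimizers that successive linear programming may return.

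\appendix

\section{Proof of Proposition~\ref{prop:refined}}\label{app:refined}

Write $\sE(f,\rho)=\sR_{dr}(f,\rho)-\sR_{dr}^*$. For $\mu=1$ we have $r(u)+r(-u)=2$, the symmetry used by \citet{ghosh} in their study of label noise. Take the triples \eqref{eq:triples} and put $m_j=\min\{p_j,q_j\}$. By \eqref{eq:minsum},
\[
\E[L_{dr}\mid\xx]-2\xi(\eta)=\sum_{j=1,2}\big((p_j-m_j)\,r(u_j)+(q_j-m_j)\,r(-u_j)\big).
\]
So subtracting $\sR_{dr}^*=2\E\xi(\eta)$ only lowers the coefficients of the four ramps, and leaves them nonnegative. Hence there are weights $w(\xx,y)\in[0,d]$ and $w'(\xx,y)\in[0,1-d]$, independent of $f$ and $\rho$, such that
\[
\sE(f,\rho)=\E\big[w\,r(yf(\xx)-\rho)+w'\,r(yf(\xx)+\rho)\big].
\]
The map $s\mapsto\min\{2,[s]_+\}$ is subadditive, and $1-(2u+v)=2(1-u)+(1-(2+v))$. Therefore $r(2u+v)\le2r(u)+r(2+v)$. Apply this with $u=y(h(\xx)+b)\mp\rho$ and $v=2y(g-h)(\xx)$. Since $w+w'\le1$, we get, for all $g,h\in\HK$,
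\begin{equation}\label{eq:double}
\sE(2g+2b,2\rho)\le2\,\sE(h+b,\rho)+\E\,r\big(2+2y(g-h)(\xx)\big).
\end{equation}

Now fix a non-random triple $(h,b,\rho)$ with $\rho\ge1$ and
\[
\sE(h+b,\rho)+\frac{\lambda_1}2\|h\|^2\le\min\{\A(\lambda_1)+N^{-1/2},\ 2d\}.
\]
This is possible because the left side is at most $2d$ at $(0,0,1)$. In particular, $\|h\|^2\le4d/\lambda_1$. Take $g$ from Lemma~\ref{lem:proj} with $M=\|h\|^2/2$, or $g=0$ if $h=0$. Then $\Omega(2g)\le\|h\|^2$, and $y_i(g-h)(\xx_i)\ge-1/2$ for all $i$. The second property gives
\begin{equation}\label{eq:zero}
\hat\E\,r\big(2+2y(g-h)(\xx)\big)=0 .
\end{equation}

We have $\|2g\|\le\tau\|h\|^2$, and $\|g-h\|\le\|h\|$ because $0\in C$. Together with \eqref{eq:norm}, this shows that $\hat h$, $2g$ and $2(g-h)$ all have norm at most
\[
B=\max\big\{4d\tau/\lambda_1,\ 4\sqrt{d/\lambda_1}\big\}.
\]
Work on the event of Lemma~\ref{lem:sample} for this $B$. By \eqref{eq:zero}, the last term of \eqref{eq:double} is at most $\Delta(B)$. Compare the minimizer of \eqref{eq:sdr} with the feasible point $(2g,2b,2\rho)$, and apply Lemma~\ref{lem:sample} to both. Then use \eqref{eq:double}. This gives
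\begin{align*}
\sE(\hat f,\hat\rho)&\le\sE(2g+2b,2\rho)+\lambda_1\|h\|^2+2\Delta(B)\\
&\le2\,\sE(h+b,\rho)+\lambda_1\|h\|^2+3\Delta(B)\\
&\le2\A(\lambda_1)+2N^{-1/2}+3\Delta(B).
\end{align*}
With $s=2\tau\sqrt{d/\lambda_1}$ we have $\tau B=\max\{s^2,2s\}\le1+s^2=1+4d\tau^2/\lambda_1$. Thus
\[
2N^{-1/2}+3\Delta(B)\le\frac{60d\tau^2}{\lambda_1\sqrt N}+\frac{26+3\sqrt{2\log(4/\delta)}}{\sqrt N}.
\]
Since $26+3\sqrt2<31$ and $\log(4/\delta)\ge1$, Theorem~\ref{thm:excess} finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $q=2\beta/(1-\beta)$, $\X=[-1,1]$ and $\K(x,x')=1+xx'$. Let $x$ have the symmetric distribution with $P(|x|\le t)=t^q$ for $0\le t\le1$, and let $y=\operatorname{sign}x$. Then $\sR_d^*=\sR_{dr}^*=0$.

For $a>0$, the function $h_a(x)=ax$ has norm $a$ and margin $a|x|$. Since $L_{dr}(t,1)\le\I_{\{t<2\}}$ for $t\ge0$,
\begin{equation}\label{eq:ha}
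\sR_{dr}(h_a,1)\le(2/a)^q .
\end{equation}
Taking $a=\lambda^{-1/(q+2)}$ gives $\A(\lambda)\le(2^q+\frac12)\lambda^{q/(q+2)}$ for all $\lambda>0$. As $q/(q+2)=\beta$, Assumption~\ref{ass} holds.

Now take $a=\lambda_1^{-1/(q+1)}\ge1$, so that $a^{-q}=\lambda_1a$. Consider the event that some training point has $|x_j|\ge1/2$ and that $\hat\sR_{dr}(h_a,1)\le4(2/a)^q$. By \eqref{eq:ha} and Markov's inequality, it has probability at least $3/4-2^{-qN}$, which exceeds $2/3$ for large $N$. On this event,
\[
h_a=\frac a{|x_j|}\,y_j\K_{x_j}-\frac{ay_j}{|x_j|}
\]
is a feasible classifier with coefficient sum at most $2a$. So the minimum of \eqref{eq:sdr} is at most $D\lambda_1a$, where $D=2^{q+2}+2$. It follows that $\hat f$ is an affine function with slope $\sum_i\hat\alpha_i|x_i|\le\Omega(\hat h)\le Da$.

For $0<x\le1/(Da)$, the margins at $x$ and $-x$ add up to $\hat f(x)-\hat f(-x)\le2$. One of them is therefore at most $1\le\hat\rho$, and the loss $L_d$ at that point is at least $d$. By the symmetry of the distribution,
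\[
\sR_d(\hat f,\hat\rho)\ge\frac d2\,(Da)^{-q}=\frac d2\,D^{-q}\lambda_1^{q/(q+1)} .
\]
Since $q/(q+1)=2\beta/(1+\beta)$, the claim holds with $c=dD^{-q}/2$. \qed

\end{document}
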